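# Universality of the Airy$_{2\to1}$ marginal distribution via random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the one-point law of the Airy$_{2\to1}$ process, known from growth models with half-flat initial data, is a universal limit law for random matrices. Let $Z$ be an $N\times 2N$ matrix of independent copies of a complex variable $\zeta$ with $\mathbb E\zeta=\mathbb E\zeta^2=0$ and $\mathbb E|\zeta|^2=1$. The operator norm distance from $Z$ to the matrices $(0\;\,K)$, with $K$ antisymmetric, has Airy$_{2\to1}$ fluctuations under the usual edge scaling if and only if $t^4\,\mathbb P(|\zeta|>t)\to0$. Under the same conditions on the off-diagonal entries, a quartic perturbation of the largest eigenvalue of a complex Wigner matrix passes from GUE to GOE Tracy–Widom fluctuations, and every Airy$_{2\to1}$ marginal appears in the critical window. For Gaussian entries, the squared distance has exactly the law of point-to-half-line exponential last passage percolation.

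## 1. Introduction

Exponential last passage percolation (LPP) from a point to a point, or from a point to a line, has the law of the largest eigenvalue of a Gaussian matrix model. The Tracy–Widom laws that arise in the limit are universal for matrices with independent entries. The purpose of this paper is to prove counterparts of both facts for the point-to-half-line geometry and its limit law.

We begin with the percolation model. Fix positive numbers $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$. Place independent exponential weights on $\{(i,j)\in\mathbb N^2: i\le N,\ i+j\le 2N+1\}$, with rate $\alpha_i+\beta_j$ for $j\le N$ and rate $\alpha_i+\alpha_{2N+1-j}$ for $j>N$. Let $\tau_{2N}$ be the largest total weight of a directed path from $(1,1)$ to the half-line $\{i+j=2N+1,\ i\le N\}$. Using symplectic Schur functions, Bisi and Zygouras ([BZ19]; [BZ17, Theorem 5.1]) proved that, for $u>0$,
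$$
\mathbb P(\tau_{2N}\le u)=\frac{\det\Big(e^{-u(\alpha_i+\beta_j)}\int_0^u(e^{\alpha_ix}-e^{-\alpha_ix})e^{\beta_jx}\,dx\Big)_{i,j\le N}}{\det\big((\alpha_i+\beta_j)^{-1}\big)_{i,j\le N}}. \tag{1.1}
$$
Here and below, ratios of determinants are extended by continuity to coinciding parameters. When all rates equal $1$, they deduced [BZ17, Theorem 1.2] that
$$
\lim_{N\to\infty}\mathbb P\big(\tau_{2N}\le 4N+2^{4/3}rN^{1/3}\big)=F_{2\to1}(r):=\mathbb P(\mathcal A_{2\to1}(0)\le r), \tag{1.2}
$$
where $\mathcal A_{2\to1}$ is the process of Borodin, Ferrari and Sasamoto [BFS08].

We now describe the matrix models. For $Z=(X\;\,Y)$, with $X,Y$ complex $N\times N$ matrices, set
$$
\mathsf d(Z):=\min_{K^T=-K}\big\|(X\;\;Y+K)\big\|, \tag{1.3}
$$
where $\|\cdot\|$ is the operator norm. Call a complex random variable $\zeta$ *standard* if $\mathbb E\zeta=\mathbb E\zeta^2=0$ and $\mathbb E|\zeta|^2=1$. The relevant tail condition is
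$$
\lim_{t\to\infty}t^4\,\mathbb P(|\zeta|>t)=0. \tag{1.4}
$$

**Theorem 1.1.** *Let the entries of the $N\times2N$ matrix $Z$ be independent copies of a fixed standard variable $\zeta$. Then*
$$
\lim_{N\to\infty}\mathbb P\big(\mathsf d(Z)^2\le 4N+2^{4/3}rN^{1/3}\big)=F_{2\to1}(r)\qquad\text{for all }r\in\mathbb R
$$
*if and only if $\zeta$ satisfies (1.4).*

The second model exhibits the whole crossover. Let $H$ be Hermitian and $S$ complex symmetric, both $N\times N$, with all entries on and above the two diagonals independent. For $i<j$, let $\sqrt NH_{ij}$ and $\sqrt NS_{ij}$ be copies of fixed standard variables $\zeta_H$ and $\zeta_S$. Let $\sqrt NH_{ii}$ and $\sqrt NS_{ii}$ be copies of two fixed centered variables of finite variance. For $\theta>0$ define
$$
E_N(\theta):=\max_{v\in\mathbb C^N,\ |v|=1}\Big\{v^*Hv+\frac\theta4\,|v^*S\bar v|^2\Big\},
\qquad
\rho(\theta):=\begin{cases}2,&\theta\le1,\\ \theta+\theta^{-1},&\theta\ge1.\end{cases}
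$$
Write $F_2$ and $F_1$ for the GUE and GOE Tracy–Widom distribution functions.

**Theorem 1.2.** *Let $\theta=\theta_N$ be a bounded positive sequence with $N^{1/3}(\theta-1)\to x\in[-\infty,\infty]$. If $\zeta_H$ and $\zeta_S$ satisfy (1.4), then for all $r\in\mathbb R$,*
$$
\lim_{N\to\infty}\mathbb P\Big(E_N(\theta)\le\rho(\theta)+\max(1,\theta)\,rN^{-2/3}\Big)=
\begin{cases}
F_2(r),&x=-\infty,\\
\mathbb P(\mathcal A_{2\to1}(x)\le r),&x\in\mathbb R,\\
F_1(2^{2/3}r),&x=+\infty.
\end{cases}
$$
*If $\inf_N\theta_N>0$ and one of $\zeta_H,\zeta_S$ violates (1.4), this conclusion fails.*

The function $\rho$ and the width of the window are those of the phase transition for a rank one perturbation [BBP05, P06]. The critical and supercritical fluctuations are different.

The link with percolation is exact for Gaussian entries. Complex Gaussian variables are always taken centered and rotation invariant.

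**Theorem 1.3.** *Let $Z=(X\;\,Y)$ have independent complex Gaussian entries with $\mathbb E|X_{ij}|^2=(\alpha_i+\beta_j)^{-1}$ and $\mathbb E|Y_{ij}|^2=(\alpha_i+\alpha_j)^{-1}$. Then $\mathsf d(Z)^2$ has the same law as $\tau_{2N}$.*

The identity between point-to-point LPP and complex Wishart matrices is due to Johansson [J00], and was extended to general parameters in [BP08, DW09]. The point-to-line identity with the Laguerre orthogonal ensemble comes from Baik and Rains [BR01]. Its Brownian versions are in [NR17, FW20]; see also [R26]. For the restricted maximum of non-intersecting Brownian bridges, an analogue of the half-line problem, Yalanda and Zalduendo [YZ23] found a matrix ensemble in the limit of a vanishing time interval. The classical orthogonal–unitary transition ensembles correspond to half-space growth [SI04] rather than to half-flat data.

Quastel and Remenik [QR13, Theorem 1] proved that, with $\mathcal A_2$ the Airy$_2$ process,
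$$
\sup_{y\le x}\{\mathcal A_2(y)-y^2\}+\min(x,0)^2\overset d=\mathcal A_{2\to1}(x). \tag{1.5}
$$
The supremum over all $y$ has distribution function $F_1(2^{2/3}\,\cdot)$ [J03]. Thus one can approach these laws by maximizing along a matrix process that tends to $\mathcal A_2$, such as Dyson's Brownian motion or nested minors; see [Sod15] for universality of such processes. Our two functionals involve neither a time variable nor an ordering of the coordinates, and both are invariant under a natural action of $U(N)$. For ordinary Wigner matrices, edge universality goes back to Soshnikov [Sos99], and the criterion (1.4) is due to Lee and Yin [LY14].

The proofs have two ingredients. The first is a deformation. We write $\mathsf d(Z)^2$ as a maximum over a cone of rank one matrices, and show that its Gaussian law is unchanged as the antisymmetric matrices are deformed into the strictly triangular ones. At the triangular end, symplectic Gelfand–Tsetlin patterns appear and reproduce (1.1). The duality argument is modeled on Arveson's distance formula [A75]. We also use the classical fact that the principal curvatures of a complex submanifold come in opposite pairs [HL82].

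The second ingredient is a Lindeberg comparison for a smoothed maximum, in the spirit of [C05]. It needs only a constant bound on resolvent entries, and no rigidity of eigenvalues. Third moments are removed by a sign symmetry, a form of the cancellation for unmatched indices used in [EYY12, SX22].

**Organization of the paper.** Section 2 contains the deformation principle and Section 3 the comparison theorem. Theorems 1.3 and 1.1 are proved in Section 4, and Theorem 1.2 in Section 5.

## 2. From a cone to its deformations

Let $V$ be a finite-dimensional complex inner product space. By a *cone* we mean a closed set $\mathcal C\subset V$, stable under complex scalars, such that $\mathcal C\setminus\{0\}$ is a nonempty complex submanifold. For $G\in V$ put
$$
\mathsf m_{\mathcal C}(G):=\max_{\xi\in\mathcal C,\ |\xi|=1}|\langle \xi,G\rangle|^2=|G|^2-\operatorname{dist}(G,\mathcal C)^2 .
$$
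We call $\mathcal C$ *reflective* if, whenever $\eta$ is a point of $\mathcal C$ nearest to $\eta+\nu$, it is also a point of $\mathcal C$ nearest to $\eta-\nu$.

**Theorem 2.1.** *Let $(L_t)_{t\ge0}$ be a smooth family of invertible linear maps such that every cone $\mathcal C_t=L_t\mathcal C$ is reflective. Let $T_1,\dots,T_k$ be Hermitian operators with $e^{irT_j}\mathcal C_t=\mathcal C_t$ for all real $r$ and all $t,j$, and put $\mu(G)=(\langle G,T_jG\rangle)_{j\le k}$. If the random vector $G$ has a density that is a function of $\mu$, then the law of $(\mu(G),\mathsf m_{\mathcal C_t}(G))$ does not depend on $t$.*

*Proof.* We may assume that the identity is one of the $T_j$. Fix $t$. The distance to $\mathcal C_t$ is Lipschitz, hence differentiable almost everywhere, so almost every $G$ has a unique nearest point $\eta\in\mathcal C_t$. Moreover $\eta\ne0$ unless $G\perp\mathcal C_t$. The vector $\nu=G-\eta$ is normal to $\mathcal C_t$ at $\eta$.

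**Step 1: Reflection preserves the law.** Let $\Omega$ be the set of pairs $(\eta,\nu)$ in the normal bundle of $\mathcal C_t\setminus\{0\}$ such that $\eta$ is nearest to $\eta+\nu$. By assumption, $\Omega$ is invariant under $\nu\mapsto-\nu$.

The map $(\eta,\nu)\mapsto\eta+\nu$ has Jacobian $|\det(I-A_\nu)|$, where $A_\nu$ is the shape operator on the tangent space, viewed as a real space. Its quadratic form is $a\mapsto\operatorname{Re}\langle\nu,\varphi''(0)\rangle$, for any curve $\varphi$ in $\mathcal C_t$ with $\varphi(0)=\eta$ and $\varphi'(0)=a$. Take $\varphi$ holomorphic and replace $\varphi(z)$ by $\varphi(iz)$. This shows that the form changes sign under the isometry $a\mapsto ia$. Hence $A_\nu$ and $A_{-\nu}=-A_\nu$ have the same spectrum, and the Jacobian is even in $\nu$.

The vector $iT_j\eta$ is tangent at $\eta$. Since the tangent space is complex, so is $T_j\eta$. Therefore $\mu(\eta+\nu)=\mu(\eta-\nu)$, and the density of $G$ is also even in $\nu$. The area formula on $\Omega$ now gives $(\eta,\nu)\overset d=(\eta,-\nu)$.

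**Step 2: The first variation is odd.** We have $\operatorname{dist}(G,\mathcal C_t)^2=\min_{\xi\in\mathcal C}|G-L_t\xi|^2$. For bounded $G$ and $t$, the minimum may be restricted to a fixed compact set. It is therefore locally Lipschitz in $t$, uniformly for bounded $G$, and differentiable wherever the minimizer is unique. At our fixed $t$, almost surely,
$$
\partial_t\mathsf m_{\mathcal C_t}(G)=2\operatorname{Re}\langle\nu,\dot L_tL_t^{-1}\eta\rangle .
$$
This is odd in $\nu$, whereas $\mu(G)$ and $\mathsf m_{\mathcal C_t}(G)=|\eta|^2$ are even. By dominated convergence and Step 1, $\frac d{dt}\mathbb Ef(\mu(G),\mathsf m_{\mathcal C_t}(G))=0$ for every smooth compactly supported $f$. Since $t$ was arbitrary, the theorem follows. ∎

## 3. Comparison analysis

For $n\times n$ matrices $H=H^*$ and $S=S^T$, and $s\ge0$, define the Hermitian matrix
$$
M(s):=\begin{pmatrix}H&sS\\ s\bar S&\bar H\end{pmatrix}.
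$$
It preserves the real subspace $\{(v,\bar v)\}$, which spans $\mathbb C^{2n}$. Maximizing its quadratic form there, and then over the phase of $v$, gives
$$
\lambda_{\max}(M(s))=\max_{|v|=1}\big\{v^*Hv+s|v^*S\bar v|\big\}. \tag{3.1}
$$

To treat both models together, let $n\in\{N,2N\}$ and divide $\{1,\dots,n\}$ into one or two *classes* of size $N$, denoted $I,J$. Fix symmetric arrays $p_{IJ},q_{IJ}\in[0,1]$ such that
$$
\text{for every class }J\text{ there is a class }I\text{ with }p_{IJ}=1. \tag{3.2}
$$
By the *entries* of $(H,S)$ we mean $H_{ik}$ and $S_{ik}$ for $i\le k$. The pair is *regular* if the following hold.

- The entries are independent and centered.
- For $i<k$ with $i\in I$ and $k\in J$, we have $\mathbb EH_{ik}^2=\mathbb ES_{ik}^2=0$, $\ \mathbb E|H_{ik}|^2=p_{IJ}/N$ and $\mathbb E|S_{ik}|^2=q_{IJ}/N$.
- After multiplication by $\sqrt N$, the entries have laws from a finite list independent of $N$. These laws satisfy (1.4) off the diagonal and have finite variance on it.

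**Theorem 3.1.** *Fix $L>0$. For each $N$, take a nonempty set $\mathcal G\subset[0,L]$ of at most $N^3$ points and functions $c:\mathcal G\to[1/2,1]$ and $\psi:\mathcal G\to\mathbb R$, all deterministic. Put*
$$
T(H,S):=\max_{s\in\mathcal G}\big\{c(s)\lambda_{\max}(M(s))-\psi(s)\big\}.
$$
*If $(H,S)$ and $(H',S')$ are regular with the same $p,q$, then for every $f\in C_c^\infty(\mathbb R)$,*
$$
\mathbb Ef\big(N^{2/3}T(H,S)\big)-\mathbb Ef\big(N^{2/3}T(H',S')\big)\longrightarrow0 .
$$

We first truncate. By the tail assumptions, there is a sequence $\epsilon_N\to0$, with $\epsilon_N\ge1/\log N$, such that all entries of both pairs are bounded by $\epsilon_N$ with probability tending to one. So we may replace each entry $\xi$ by $\xi\mathbf 1_{|\xi|\le\epsilon_N}$.

Off the diagonal, $\mathbb P(|\xi|>t)\le CN^{-2}t^{-4}$. Set $\ell=(\log N)^4$. Integrating this bound, we see that for large $N$ the truncated entries satisfy
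$$
\begin{aligned}
|\mathbb E\xi|+|\mathbb E\xi^2|+\big|\mathbb E|\xi|^2-w/N\big|+\mathbb E|\xi|^4&\le \ell N^{-2}&&\text{off the diagonal},\\
|\mathbb E\xi|+\mathbb E|\xi|^2&\le \ell N^{-1}&&\text{on the diagonal},
\end{aligned}\tag{3.3}
$$
where $w$ is the appropriate $p_{IJ}$ or $q_{IJ}$. By Cauchy–Schwarz, $\mathbb E|\xi|^3\le\ell N^{-3/2}$ off the diagonal.

Call a pair *admissible* if its entries are independent and bounded by $\epsilon_N$, and all but at most two of them satisfy (3.3). An event has *overwhelming probability* if, for each $D$, its probability is at least $1-N^{-D}$ for large $N$. All estimates below are uniform over admissible pairs.

**Lemma 3.2.** *Fix $\Gamma_0,\epsilon>0$. Let $(x_k,y_k)$ be at most $2N$ independent pairs of variables bounded by $\epsilon_N$. Suppose that, for all but at most two $k$, both members $\xi$ of the pair satisfy $\mathbb E|\xi|^2\le2/N$ and $|\mathbb E\xi|+\mathbb E|\xi|^4\le\ell N^{-2}$. Let $B$ be a deterministic matrix with $|B_{kl}|\le\Gamma_0$, whose rows and columns have squared norm at most $\Gamma_0N^{3/4}$. Then, with overwhelming probability,*
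$$
\max_l\Big|\sum_kx_kB_{kl}\Big|\le\epsilon,\qquad
\Big|\sum_{k,l}x_kB_{kl}y_l-\sum_kB_{kk}\,\mathbb E x_ky_k\Big|\le\epsilon .
$$

*Proof.* Let $x_k'$ be $x_k\mathbf 1_{|x_k|\le N^{-1/8}}$ minus its mean, with $x_k'=0$ for the exceptional $k$. Define $y'_k$ in the same way. For the other $k$ we have $\mathbb P(|x_k|>N^{-1/8})\le\ell N^{-3/2}$, so the probability that this happens for $m$ or more indices is at most $(2\ell N^{-1/2})^m$. Outside that event,
$$
\sum_k|x_k-x_k'|\le(m+2)\epsilon_N+4\ell N^{-1/2}.
$$
Thus $x-x'$ and $y-y'$ have $\ell^1$ norm below any fixed positive constant, with overwhelming probability. Also $\sum_k|\mathbb Ex_ky_k-\mathbb Ex'_ky'_k|\to0$.

We use the following consequence of Freedman's inequality [F75]. If the increments of a martingale and the sum of their conditional variances are at most $N^{-\kappa}$, with $\kappa>0$ fixed, then its total increment is at most $N^{-\kappa/3}$ with overwhelming probability.

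With $\kappa=1/9$, this applies to $\sum_kx'_kB_{kl}$, to $\sum_kB_{lk}y'_k$, to their partial sums, and to $\sum_kB_{kk}(x'_ky'_k-\mathbb Ex'_ky'_k)$. Next write
$$
\sum_{k\ne l}x'_kB_{kl}y'_l=\sum_l\Big(y'_l\sum_{k<l}x'_kB_{kl}+x'_l\sum_{k<l}B_{lk}y'_k\Big).
$$
With overwhelming probability, nothing changes if an inner sum is replaced by zero whenever it exceeds $N^{-1/27}$ in modulus. The resulting martingale satisfies the hypothesis with $\kappa=1/27$.

This proves the estimates for $x',y'$. The $\ell^1$ bounds transfer the estimates for linear forms to $x,y$. They then transfer the last estimate too, because $x^TBy-x'^TBy'=(x-x')^TBy+x'^TB(y-y')$. ∎

**Proposition 3.3.** *There is a constant $\Gamma_0=\Gamma_0(L)$ with the following property. For every admissible pair and every $s\in[0,L]$, with overwhelming probability,*
$$
\max_a\big(x_*-M(s)\big)^{-1}_{aa}\le\Gamma_0,\qquad x_*:=\lambda_{\max}(M(s))+N^{-3/4}.
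$$

*Proof.* Put $C_0=2(1+L^2)$, $x_0=2C_0+2$ and $\Gamma_0=x_0+2$. Regard $M=M(s)$ as an $n\times n$ array of blocks
$$
\mathbf M_{ik}=\begin{pmatrix}H_{ik}&sS_{ik}\\ s\bar S_{ik}&\bar H_{ik}\end{pmatrix}.
$$
For $x\ge x_*$, let $R=(x-M)^{-1}$ and $\Gamma(x)=\max_aR_{aa}$. Let $R^{(i)}$ be the resolvent of the minor without block row and column $i$. Both resolvents are positive definite. With $\mathbf u_l=\sum_{k\ne i}\mathbf M_{ik}\mathbf R^{(i)}_{kl}$, the Schur complement formulas read
$$
\mathbf R_{ii}^{-1}=x-\mathbf M_{ii}-\sum_{k,l\ne i}\mathbf M_{ik}\mathbf R^{(i)}_{kl}\mathbf M_{li},
\qquad
\mathbf R_{ll}=\mathbf R^{(i)}_{ll}+\mathbf u_l^*\mathbf R_{ii}\mathbf u_l. \tag{3.4}
$$
By the second formula and positivity, all entries of $R^{(i)}$ are bounded by $\Gamma(x)$. By interlacing, $(R^{(i)})^2\le N^{3/4}R^{(i)}$. Hence the rows and columns of $R^{(i)}$ have squared norm at most $N^{3/4}\Gamma(x)$.

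Transposing $M$ has the same effect as exchanging the two halves of $\mathbb C^{2n}$, and likewise for the minor. So the two diagonal entries of $\mathbf R^{(i)}_{kk}$ are equal; call them $R^{(i)}_{kk}$. Condition on the minor, and suppose that the entries of $R^{(i)}$ are bounded by $\Gamma_0$. For $i\in I$ and $k\in J$, apart from two exceptional $k$, (3.3) gives
$$
\mathbb E\big[\mathbf M_{ik}\mathbf R^{(i)}_{kk}\mathbf M_{ki}\big]=\frac{p_{IJ}+s^2q_{IJ}}N\,R^{(i)}_{kk}\,\mathrm{Id}+O(\ell N^{-2}).
$$
The exceptional terms are $O(\epsilon_N^2)$.

Fix a small $\epsilon>0$, depending only on $L$. Apply Lemma 3.2 conditionally on the minor, for each $i$ and each $x$ in the grid $N^{-2}\mathbb Z\cap[-N^2,N^2]$. By (3.4), the following holds with overwhelming probability. At every grid point $x\ge x_*$ with $\Gamma(x)\le\Gamma_0$, and for every class $I$ and $i\in I$,
$$
\mathbf R_{ii}^{-1}=(x-\sigma_I)\,\mathrm{Id}+O(\epsilon),\qquad
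\sigma_I:=\sum_J(p_{IJ}+s^2q_{IJ})\,r_J,\qquad r_J:=\frac1N\sum_{k\in J}R_{kk}.
$$
The implied constants depend only on $L$. Since $0<\mathbf R_{ii}\le2\Gamma_0$, we get $x-\sigma_I\ge1/(3\Gamma_0)$. Inverting, we find
$$
\Gamma(x)=\max_I\,(x-\sigma_I)^{-1}+O(\epsilon)=\max_Jr_J+O(\epsilon).
$$
At such grid points this has two consequences.

(i) If $x\ge x_0$ and $\Gamma(x)\le2$, then $\sigma_I\le2C_0$, and so $\Gamma(x)\le1$.

(ii) If $x<x_0$, then (3.2) gives $r_J\le\sigma_I<x$ for a suitable $I$, and so $\Gamma(x)\le x_0+1$.

We have $\Gamma(N^2)\le1$, because $\|M\|=O(N)$. On $[x_*,\infty)$ the function $\Gamma$ is $N^{3/2}$-Lipschitz, so it changes by less than $1$ over one grid step. Descending the grid, using first (i) and then (ii), we obtain $\Gamma\le x_0+1$ at all grid points above $x_*$. Hence $\Gamma(x_*)\le\Gamma_0$. ∎

**Proof of Theorem 3.1.** Put $\omega=N^{3/4}$ and
$$
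\mathcal Z:=\sum_{s\in\mathcal G}e^{-\omega\psi(s)}\operatorname{tr}e^{\omega c(s)M(s)},\qquad
F:=f\big(N^{2/3}\omega^{-1}\log\mathcal Z\big).
$$
Since $|\omega^{-1}\log\mathcal Z-T|\le C\omega^{-1}\log N=o(N^{-2/3})$, it suffices to compare $\mathbb EF$ for the two truncated pairs.

**Step 1: Derivative bounds.** Let $\partial$ be a partial derivative of order $r\in\{1,\dots,6\}$ in the real coordinates of at most two entries. We claim that, for every admissible pair,
$$
\mathbb E|\partial F|\le\delta:=CN^{-1/12}. \tag{3.5}
$$
Fix $s$, and write $b=\omega c(s)$, $M=M(s)$ and $\lambda=\lambda_{\max}(M)$. By Duhamel's formula, $\partial\operatorname{tr}e^{bM}$ is a sum of $(r-1)!$ terms of the form
$$
b\,e^{b\lambda}\int_{t_1+\dots+t_r=b,\ t_j\ge0}\operatorname{tr}\big(V_1e^{t_1(M-\lambda)}\cdots V_re^{t_r(M-\lambda)}\big)\,dt_1\cdots dt_{r-1}. \tag{3.6}
$$
The matrices $V_j$ have bounded entries and are supported on a set $\mathcal I$ of at most eight indices. By positivity, the trace is at most $C\prod_jg(t_j)$ in modulus, where $g(t)=\sum_{a\in\mathcal I}(e^{t(M-\lambda)})_{aa}$.

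For $y\ge0$ we have
$$
\int_0^\omega e^{-ty}dt\le\frac{e}{y+\omega^{-1}},\qquad
e^{-ty}\le\frac{12\,\omega^{-1}}{y+\omega^{-1}}\quad\text{if }t\ge\omega/12 .
$$
On the event of Proposition 3.3, the spectral theorem therefore gives $\int_0^\omega g\le C$, and $g(t)\le C/\omega$ for $t\ge\omega/12$. In (3.6) some $t_j$ is at least $b/6\ge\omega/12$. Bound that factor by $C/\omega$ and integrate the others over $[0,\omega]$. This gives
$$
|\partial\operatorname{tr}e^{bM}|\le Ce^{b\lambda}\le C\operatorname{tr}e^{bM}.
$$
With overwhelming probability this holds for all $s\in\mathcal G$. Then $|\partial\mathcal Z|\le C\mathcal Z$, so $|\partial\log\mathcal Z|\le C$ and $|\partial F|\le CN^{2/3}/\omega$. On the complementary event, the bound $g\le8$ gives $|\partial F|\le C\omega^6$. This proves (3.5).

By the definition of admissibility, (3.5) remains true when two entries of a pair satisfying (3.3) are frozen at any values of modulus at most $\epsilon_N$. We use this to bound Taylor remainders.

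**Step 2: Third derivatives have small mean.** Suppose that all entries satisfy (3.3). Let $\xi$ be an off-diagonal entry in position $(i,j)$, and let $U$ be a third order derivative of $F$ in $\xi$, evaluated at $\xi=0$.

The function $F$ is unchanged if all off-diagonal entries in row and column $i$, of both $H$ and $S$, change sign. Indeed, this conjugates every $M(s)$ by a diagonal unitary matrix. Hence $U$ is odd under this operation.

Now change these signs one entry at a time. There are at most $4N$ steps, and (3.3) is preserved throughout. At the step $\xi'\mapsto-\xi'$, expand $\mathbb E[U\mid\xi']$ to second order in $\xi'$. The terms of order zero and two cancel. By (3.5), the change in $\mathbb EU$ is at most
$$
C\delta\big(|\mathbb E\xi'|+\mathbb E|\xi'|^3\big)\le C\delta\ell N^{-3/2}.
$$
The total change is $-2\,\mathbb EU$, so
$$
|\mathbb EU|\le C\delta\ell N^{-1/2}. \tag{3.7}
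$$

**Step 3: Replacement.** Replace the entries of one truncated pair by those of the other, one at a time. For an off-diagonal entry $\xi$, expand $\mathbb E[F\mid\xi]$ to third order at zero. By (3.3) and (3.5), the terms of order one and two and the remainders contribute $O(\delta\ell N^{-2})$ to the difference. By (3.7), the third order terms contribute $O(\delta\ell^2N^{-2})$. For a diagonal entry, a first order expansion gives $O(\delta\ell N^{-1})$. The total is $O(\delta\ell^2)$, which tends to zero. ∎

## 4. Point-to-half-line last passage percolation and rectangular matrices

For $N\times N$ matrices $A=A^*$ and $S=S^T$, write
$$
\mathcal E(A,S):=\max_{|v|=1}\big\{v^*Av+|v^*S\bar v|^2\big\}.
$$
Give the $N\times2N$ matrices the Hilbert–Schmidt inner product. For a positive diagonal matrix $B$, define
$$
V_B:=\{(X\;\;\Sigma B):\Sigma=\Sigma^T\},\qquad
\mathcal C_B:=\{v\,(w^T\;\;z\,v^TB):v,w\in\mathbb C^N,\ z\in\mathbb C\}.
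$$
The set $\mathcal C_B$ consists of the matrices of rank at most one in $V_B$, so it is closed. Near a point whose $(i,j)$ entry is nonzero, normalize $v_i=1$. Then $(v,w,z)$ is recovered holomorphically from column $j$ and row $i$. Thus $\mathcal C_B$ is a cone in the sense of Section 2.

**Proposition 4.1.** *For $G\in V_B$,*
$$
\mathsf m_{\mathcal C_B}(G)=\min\{\|Z\|^2:Z\in G+V_B^\perp\}. \tag{4.1}
$$
*Moreover, $\mathcal C_B$ is reflective in $V_B$.*

*Proof.* Let $\|\cdot\|_1$ be the trace norm. By duality, the minimum of $\|Z\|$ equals $\max\{|\langle T,G\rangle|:T\in V_B,\ \|T\|_1\le1\}$. So it suffices to write each $T$ in a dense subset of $V_B$ as a sum of elements of $\mathcal C_B$ whose norms add up to $\|T\|_1$.

Let $T=(X\;\;\Sigma B)$ have rank $N$, and put $R=(TT^*)^{1/2}$. The Takagi factorization of a complex symmetric matrix gives
$$
R^{-1/2}\,\Sigma\,(R^{-1/2})^T=UDU^T,
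$$
with $U$ unitary and $D$ diagonal. For $P=R^{1/2}U$ we then have $R=PP^*$ and $\Sigma=PDP^T$.

Let $p_k$ be the columns of $P$ and $r_k$ the rows of $P^{-1}T$, so that $T=\sum_kp_kr_k$. The second half of $r_k$ is $D_{kk}p_k^TB$, so $p_kr_k\in\mathcal C_B$. Furthermore,
$$
(P^{-1}T)(P^{-1}T)^*=P^{-1}R^2(P^*)^{-1}=P^*P.
$$
Hence $|r_k|=|p_k|$ and $\sum_k|p_k||r_k|=\operatorname{tr}R=\|T\|_1$. This proves (4.1).

Now let $\eta$ be a point of $\mathcal C_B$ nearest to $G\neq0$. Then $\eta=\kappa ab^*$ with unit vectors $a,b$, where $\kappa=a^*Gb=\mathsf m_{\mathcal C_B}(G)^{1/2}$. A minimizer $Z$ in (4.1) satisfies $a^*Zb=\kappa=\|Z\|$, and therefore $a^*Z=\kappa b^*$. Consequently
$$
2\eta-Z=(2aa^*-I)Z
$$
also has norm $\kappa$. By (4.1), $\mathsf m_{\mathcal C_B}(2\eta-G)\le\kappa^2$. Since $|2\eta-G|=|G|$, the squared distance from $2\eta-G$ to $\mathcal C_B$ is at least $|G|^2-\kappa^2=|G-\eta|^2$. So $\eta$ is nearest to $2\eta-G$. ∎

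For $B=I$, the space $V_B^\perp$ consists of the matrices $(0\;\,K)$ with $K$ antisymmetric. Maximizing over $(w,z)$ in the definition of $\mathsf m_{\mathcal C_I}$ gives
$$
\mathsf d\big((X\;\,Y)\big)^2=\mathcal E\big(XX^*,\tfrac12(Y+Y^T)\big). \tag{4.2}
$$

We next recall the continuous symplectic Schur function. A symplectic Gelfand–Tsetlin pattern is a sequence $z_1,\dots,z_{2N}$ of nonnegative vectors, with $z_m$ of length $\lceil m/2\rceil$, such that $z_{m+1,j}\ge z_{m,j}\ge z_{m+1,j+1}$ whenever the entries exist. In the rest of this section, for a row of a pattern or a spectrum, $|z|$ denotes the sum of the entries, and $|z_0|=0$. Integrating over patterns with $z_{2N}=x$, one has [BZ19, Proposition 4.2]
$$
\operatorname{sp}^{\rm cont}_\alpha(x):=\int e^{\sum_k\alpha_k(2|z_{2k-1}|-|z_{2k}|-|z_{2k-2}|)}dz
=\frac{\det(e^{\alpha_jx_i}-e^{-\alpha_jx_i})}{\prod_{i<j}(\alpha_i-\alpha_j)\prod_{i\le j}(\alpha_i+\alpha_j)}. \tag{4.3}
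$$

For $a\in\mathbb R^N$, let $\pi_{a,\alpha}$ be the probability measure on Hermitian matrices with spectrum $a$ whose density, with respect to the unitarily invariant one, is proportional to $\exp(-\sum_i\alpha_iA_{ii})$.

**Proposition 4.2.** *Let $A$ have law $\pi_{a,\alpha}$. Let $S$ be an independent symmetric matrix whose entries $S_{ij}$, $i\le j$, are independent complex Gaussians of variance $(1+\delta_{ij})/(2\alpha_i+2\alpha_j)$. For $u\ge\max_ia_i$ and $x_i=u-a_i$,*
$$
\mathbb P(\mathcal E(A,S)\le u)=\frac{\det(e^{\alpha_jx_i}-e^{-\alpha_jx_i})_{i,j\le N}}{\det(e^{\alpha_jx_i})_{i,j\le N}}. \tag{4.4}
$$

*Proof.* The law of $(A,S)$ is weakly continuous in $(a,\alpha)$, and the right side of (4.4) is continuous. Both sides are invariant under a common shift of $u$ and the $a_i$. It therefore suffices to treat distinct $\alpha_j$ and almost every $a\in(0,\infty)^N$.

**Step 1: Deformation.** Let $V$ be the space of matrices $G=(X\;\,Y)$ with $Y$ upper triangular. Set $B_t=\operatorname{diag}(e^t,e^{2t},\dots,e^{Nt})$, and put $c_{ii}=e^{ti}$ and $c_{ij}=(e^{2ti}+e^{2tj})^{1/2}$ for indices $i<j$. Define an isometry $\iota_t:V\to V_{B_t}$ by
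$$
\iota_t(X\;\,Y)=(X\;\;\Sigma B_t),\qquad \Sigma_{ij}=\Sigma_{ji}=Y_{ij}/c_{ij}\quad(i\le j).
$$
The cone $\mathcal C_t=\iota_t^{-1}\mathcal C_{B_t}$ is reflective by Proposition 4.1. Its points are given by $X=vw^T$ and $Y_{ij}=z\,c_{ij}v_iv_j$. So it is the image of $\mathcal C_0$ under a smooth family of diagonal linear maps.

Each $\mathcal C_t$ is invariant under right multiplication of $X$ by unitary matrices, and under the linear maps induced by changing the phase of one $v_k$. The associated quadratic forms are the real coordinates of $X^*X$ and
$$
\mu_k=(XX^*)_{kk}+\sum_{j\ge k}|Y_{kj}|^2+\sum_{j\le k}|Y_{jk}|^2 .
$$
Give $G$ the density proportional to $\exp(-\sum_k\alpha_k\mu_k)$. Then $\iota_0G=(X\;\,S)$, with $S$ as in the statement and independent of $X$. The spectrum $a$ of $A=XX^*$ has an almost everywhere positive density, and given $a$ the law of $A$ is $\pi_{a,\alpha}$. Since $a$ is a function of $X^*X$, Theorem 2.1 gives
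$$
\big(a,\mathcal E(A,S)\big)\overset d=\big(a,\mathsf m_{\mathcal C_t}(G)\big)\qquad\text{for all }t\ge0. \tag{4.5}
$$

**Step 2: The triangular limit.** Let $G^{(k)}$ be the submatrix of $G$ formed by the first $k$ rows, all columns of $X$, and columns $k,\dots,N$ of $Y$. We claim that
$$
\lim_{t\to\infty}\mathsf m_{\mathcal C_t}(G)=\max_k\|G^{(k)}\|^2. \tag{4.6}
$$
As $t\to\infty$, $\iota_t$ converges to the inclusion of $V$ in the space of all $N\times 2N$ matrices. Hence any limit point of unit vectors in $\mathcal C_{B_t}$ is a rank one matrix in $V$. If its last nonzero row is row $k$, it is supported on the positions of $G^{(k)}$. This gives the upper bound.

For the lower bound, let $Z_t$ be a minimizer in (4.1) for $\iota_tG$, so that $\iota_t^*Z_t=G$. The $Z_t$ are bounded. Any limit point agrees with $G$ on the positions allowed in $V$, and so contains every $G^{(k)}$ as a submatrix. This proves (4.6).

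**Step 3: Symplectic patterns.** Let $y_k=(Y_{1k},\dots,Y_{kk})^T$. Starting from $A_N=A$, put $A'_k=A_k+y_ky_k^*$, and let $A_{k-1}$ be the leading $(k-1)\times(k-1)$ minor of $A'_k$. Then $A'_k=G^{(k)}(G^{(k)})^*$. Denote the ordered spectra of $A_k$ and $A_k'$ by $a^k$ and $b^k$, with $|a^0|=0$. Taking traces gives
$$
\mu_k=2|b^k|-|a^k|-|a^{k-1}|. \tag{4.7}
$$

Suppose first that all $\alpha_k=1/2$. Then $A$ is unitarily invariant and the $y_k$ are standard Gaussian vectors. At each stage, the current matrix is unitarily invariant given the preceding spectra, so the spectra form a Markov chain. Its transition densities, on the interlacing sets, are the classical ones for a rank one update and for a minor [FR05, B01]:
$$
\frac{\Delta(b^k)}{\Delta(a^k)}\,e^{-(|b^k|-|a^k|)}\qquad\text{and}\qquad(k-1)!\,\frac{\Delta(a^{k-1})}{\Delta(b^k)},
$$
where $\Delta$ is the Vandermonde product. These products telescope. Given $a$, the joint density is thus proportional to $\exp(-\frac12\sum_k\mu_k)$.

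For general $\alpha$, the law of $G$ is tilted by $\exp(-\sum_k(\alpha_k-\frac12)\mu_k)$, which by (4.7) is a function of the spectra. So the conditional density of the spectra is proportional to $\exp(-\sum_k\alpha_k\mu_k)$.

Put $z_{2k}=u-a^k$ and $z_{2k-1}=u-b^k$, each in decreasing order. The interlacing conditions, together with $\max_k\|G^{(k)}\|^2\le u$, say exactly that $z$ is a symplectic pattern. Also
$$
-\mu_k=2|z_{2k-1}|-|z_{2k}|-|z_{2k-2}|-u .
$$
By (4.5) and (4.6), the left side of (4.4) therefore equals $C(a,\alpha)\,e^{-u\sum_k\alpha_k}\operatorname{sp}^{\rm cont}_\alpha(x)$. By (4.3), this is the right side of (4.4) times a factor independent of $u$. Letting $u\to\infty$ shows that the factor is $1$. ∎

**Proof of Theorem 1.3.** By continuity, assume that the $\alpha_i$ are distinct and that the $\beta_j$ are distinct. The matrix $S=\frac12(Y+Y^T)$ is as in Proposition 4.2. The density of $X$ is proportional to
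$$
\exp\Big(-\sum_i\alpha_i(XX^*)_{ii}-\sum_j\beta_j(X^*X)_{jj}\Big).
$$
In the singular value decomposition $X=U\operatorname{diag}(\sqrt a)\,U'$, Lebesgue measure is proportional to $\Delta(a)^2\,da\,dU\,dU'$. So, given $a$, the matrix $XX^*$ has law $\pi_{a,\alpha}$. Two applications of the Harish-Chandra–Itzykson–Zuber formula show, as in [BP08], that the density of $a$ is proportional to $\det(e^{-\alpha_ja_i})\det(e^{-\beta_ja_i})$.

Integrate (4.4) against this density, and apply the Cauchy–Binet identity to the integral and to the normalizing constant. By (4.2),
$$
\mathbb P(\mathsf d(Z)^2\le u)=\frac{\det\Big(\int_0^u\big(e^{-\alpha_ia}-e^{-\alpha_i(2u-a)}\big)e^{-\beta_ja}\,da\Big)}{\det\big((\alpha_i+\beta_j)^{-1}\big)} .
$$
The substitution $a=u-x$ turns this into (1.1). ∎

**Proof of Theorem 1.1.** For Gaussian $\zeta$, the limit follows from (1.2) and Theorem 1.3 with all parameters equal to $1/2$. For general $\zeta$ satisfying (1.4), take $n=2N$ and
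$$
H=\frac1{\sqrt N}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
S=\frac1{2\sqrt N}\begin{pmatrix}Y+Y^T&0\\0&0\end{pmatrix}.
$$
This pair is regular, with $p_{12}=p_{21}=1$, $q_{11}=1/2$ and all other coefficients zero. We claim that
$$
\frac{\mathsf d(Z)}{\sqrt N}=\max_{0\le s\le\sqrt2}\sqrt{1-s^2/4}\;\lambda_{\max}(M(s)). \tag{4.8}
$$
For a unit vector $v\in\mathbb C^N$, put $a=|X^*v|/\sqrt N$ and $b=|v^*Y\bar v|/\sqrt N$, and write $s=2\sin\phi$. In (3.1), use the vector $(v\cos\chi,w\sin\chi)$ with $|w|=1$. Maximizing over $w$ and $\chi$ gives $b\sin\phi+(a^2+b^2\sin^2\phi)^{1/2}$. By Cauchy–Schwarz,
$$
\cos\phi\,\Big(b\sin\phi+\sqrt{a^2+b^2\sin^2\phi}\Big)\le\sqrt{a^2+b^2},
$$
with equality when $\tan\phi=b/\sqrt{a^2+b^2}\le1$. Together with (4.2), this proves (4.8).

With probability tending to one, all entries of $(H,S)$ are bounded by $1$. In that case the function maximized in (4.8) is $O(N)$-Lipschitz, and restricting $s$ to a grid of mesh $N^{-2}$ changes the maximum by $O(1/N)$. Theorem 3.1, with $\psi\equiv2$, now shows that $N^{2/3}(\mathsf d(Z)/\sqrt N-2)$ has the same limit law as in the Gaussian case. Squaring gives the claim.

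Conversely, suppose that $\mathbb P(|\zeta|>t_m)\ge c\,t_m^{-4}$ for some $c>0$ and $t_m\to\infty$. Fix $\kappa>0$. Along $N=\lfloor t_m^2/\kappa^2\rfloor$ we have
$$
\mathbb P(|\zeta|>\kappa\sqrt N)\ge c'N^{-2}. \tag{4.9}
$$
So, with probability bounded away from zero, some entry of $X$ exceeds $\kappa\sqrt N$ in modulus, and then $\mathsf d(Z)\ge\kappa\sqrt N$. Taking $\kappa=3$ rules out the stated limit. ∎

## 5. Wigner matrices and the crossover from GUE to GOE

Let $\mathcal B_t$ be an $N\times N$ Hermitian Brownian motion with $\mathbb E|(\mathcal B_t)_{ij}|^2=t$, and put $\Lambda(t)=\lambda_{\max}(\mathcal B_{t/N})$. The ratio in (4.4) is known to be a non-exit probability for Brownian motion in a Weyl chamber [BBO05, O21]. We include the short argument in the case that we need.

**Proposition 5.1.** *Let $H$ be a GUE matrix with $\mathbb E|H_{ij}|^2=1/N$. Let $S$ be an independent symmetric matrix whose entries $S_{ij}$, $i\le j$, are independent complex Gaussians of variance $(1+\delta_{ij})/N$. Then*
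$$
E_N(\theta)\overset d=\sup_{t\ge1}\big\{\Lambda(t)-(t-1)/\theta\big\}. \tag{5.1}
$$

*Proof.* We have $E_N(\theta)=\mathcal E(H,\sqrt\theta S/2)$. Condition on the spectrum $a$ of $H$, which is simple. Proposition 4.2 applies with all $\alpha_j$ equal to $\alpha=N/\theta$. For $u>\max_ia_i$ it gives $\mathbb P(E_N(\theta)\le u\mid a)=h(u-a)$, where $h=\Phi/\Psi$ and
$$
\Phi(x)=\det\big(\partial_\alpha^{j-1}(e^{\alpha x_i}-e^{-\alpha x_i})\big),\qquad
\Psi(x)=\det\big(\partial_\alpha^{j-1}e^{\alpha x_i}\big)=\pm\Delta(x)e^{\alpha\sum_ix_i}.
$$
Both functions are eigenfunctions of the Laplacian with eigenvalue $N\alpha^2$, since they are confluent limits of the determinants in (4.4).

The eigenvalues $x(t)$ of $u+\alpha t-H-\mathcal B_t$ form a Dyson Brownian motion with drift. They never collide, and their generator is $\frac12\nabla^2+\nabla\log|\Psi|\cdot\nabla$, which annihilates $h$. On $[0,\infty)^N$ we have $0\le h\le1$, and $h=0$ when some $x_i=0$. So $h(x(t))$, stopped when $\min_ix_i(t)$ reaches zero, is a bounded martingale.

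If zero is never reached, then $\min_ix_i(t)\to\infty$. In that case $h(x(t))\to1$, because $h(x)\ge\mathbb P(\theta\|S\|^2/4\le\min_ix_i)$. Thus $h(u-a)$ is the conditional probability that $\lambda_{\max}(H+\mathcal B_t)-\alpha t<u$ for all $t\ge0$. Finally, $H+\mathcal B_t$ has the law of $\mathcal B_{t+1/N}$ as a process, and rescaling time gives (5.1). ∎

**Proof of Theorem 1.2.** Define
$$
\mathcal A_N(y):=N^{2/3}\big(\Lambda(t)-t-1\big),\qquad t=1+2yN^{-1/3}\ge0 .
$$
We use two known results.

(a) $\mathcal A_N(y)$ converges in law to $\mathcal A_2(y)-y^2$, uniformly on compact sets ([CH14]; see [DOV22, Theorem 2.1]).

(b) $4N\sup_{t\ge0}\{\Lambda(t)-t\}$ has the law of $\lambda_{\max}(W^TW)$, where $W$ is an $(N+1)\times N$ matrix of independent real standard Gaussians ([NR17]; see [FW20, Section 2]). By [Jo01], it follows that $\chi_N:=N^{2/3}(\sup_{t\ge0}\{\Lambda(t)-t\}-1)$ is tight.

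**Step 1: Localization.** By Brownian scaling, $\sup_{t\ge0}\{\Lambda(t)-t/\vartheta\}$ has the law of $\vartheta(1+N^{-2/3}\chi_N)$ for every $\vartheta>0$. Take $1/\vartheta=1\mp N^{-1/3}$. Then $\vartheta+\vartheta^{-1}-2=\vartheta N^{-2/3}$, and we obtain
$$
\sup_y\{\mathcal A_N(y)\pm2y\}\overset d=\vartheta(1+\chi_N).
$$
Hence there is a tight sequence of random variables $C_N$ such that
$$
\mathcal A_N(y)\le C_N-2|y|\qquad\text{for all }y. \tag{5.2}
$$

**Step 2: Gaussian entries.** Suppose first that $x>-\infty$. Scaling time by $\theta^2$ in (5.1) gives
$$
\frac{N^{2/3}}\theta\big(E_N(\theta)-\theta-\theta^{-1}\big)\overset d=\sup_{y\ge y_N}\mathcal A_N(y),
\qquad y_N=\tfrac12N^{1/3}(\theta^{-2}-1)\longrightarrow-x .
$$
By (a) and (5.2), the right side converges in law to $\sup_{y\ge-x}\{\mathcal A_2(y)-y^2\}$. Since $\mathcal A_2$ is reversible, this has the law of the supremum over $y\le x$.

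For $x=+\infty$, the limit is therefore $F_1(2^{2/3}\,\cdot)$. For finite $x$, we have $\theta\to1$ and $N^{2/3}(\theta+\theta^{-1}-\rho(\theta))\to\min(x,0)^2$, so (1.5) gives the claim.

If $x=-\infty$, write (5.1) as
$$
N^{2/3}(E_N(\theta)-2)\overset d=\sup_{y\ge0}\big\{\mathcal A_N(y)-\kappa_Ny\big\},\qquad\kappa_N=2N^{1/3}(\theta^{-1}-1)\to\infty .
$$
By (a) and (5.2), this converges in law to $\mathcal A_2(0)$, whose distribution function is $F_2$.

**Step 3: General entries.** The pair $(H,S)$ is regular, with one class and $p=q=1$. Since $\max_{s\ge0}\{sb-s^2/\theta\}=\theta b^2/4$ for $b\ge0$, formula (3.1) gives
$$
E_N(\theta)=\max_{s\ge0}\big\{\lambda_{\max}(M(s))-s^2/\theta\big\}.
$$
The maximum is attained at $s_*=\theta|v^*S\bar v|/2\le\theta\|S\|/2$, where $v$ is an optimal vector.

The real and imaginary parts of $S$ are real symmetric Wigner matrices with off-diagonal variance $1/(2N)$, and they satisfy (1.4). By [LY14], their norms tend to $\sqrt2$ in probability. So $\|S\|\le4$ with probability tending to one.

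On that event, $s_*\le L:=2\sup_N\theta_N$. Rounding $s_*$ down to a point $s\in N^{-2}\mathbb Z$ loses at most $(s_*-s)^2/\theta\le2N^{-2}$. Theorem 3.1, with $c\equiv1$ and $\psi(s)=s^2/\theta+\rho(\theta)$, now transfers the limits of Step 2 to $(H,S)$. The bounded factor $\max(1,\theta)$ is handled by passing to subsequences along which it converges.

**Step 4: Necessity of the tail condition.** The stated limits imply that $E_N(\theta)-\rho(\theta)\to0$ in probability. The largest diagonal entry of $H$ and $S$, in modulus, also tends to zero in probability.

Suppose that $\zeta_H$ violates (1.4), and fix $\kappa$. By (4.9), along a subsequence and with probability bounded away from zero, $|H_{ij}|>\kappa$ for some $i<j$. Testing with $v=(e_i+ze_j)/\sqrt2$, for a suitable phase $z$, gives $E_N(\theta)\ge\kappa-o(1)$.

If only $\zeta_S$ violates (1.4), then all entries of $H$ are $o(1)$ with probability tending to one. The same argument applied to $S$ gives $E_N(\theta)\ge\theta\kappa^2/4-o(1)$. In both cases a large $\kappa$ yields a contradiction. ∎
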